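\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 2$'$}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\balpha}{\boldsymbol{\alpha}}

\begin{document}

\title{A Short Proof of Convergence for\\ Byzantine-resilient Decentralized Gradient Descent}
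\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes that learn a common model without a central server must rely on their neighbors, some of which may send arbitrary messages. The BRIDGE-T algorithm of Fang, Yang, and Bajwa guards against this with a coordinate-wise trimmed mean. Their main theorem states that, with high probability, every nonfaulty node approaches the minimizer of a strongly convex statistical risk at the rate $\cO(\log t/t)$, up to an error that vanishes with the sample size. The known proof rests on a specially designed matrix representation, an imported ergodicity theorem, and two covering arguments. This paper gives a proof that needs none of these. It consists of a counting argument, one exponential moment, and one telescoping sum, and the only result it quotes is Hoeffding's lemma. The proof recovers the stated failure probability with its numerical constants, and it covers the convex and the locally strongly convex cases together.
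\end{abstract}

\section{Introduction}\label{sec:intro}
A learning algorithm seeks a model of small statistical risk, but it sees that risk only through samples. In \emph{decentralized learning} the samples are spread over a network with no server, and each node improves its model using its own data and the messages of its neighbors. Some neighbors may be \emph{Byzantine}~\cite{lamport}, that is, free to send anything. Fang, Yang, and Bajwa~\cite{bridge} analyzed a natural defense, BRIDGE-T, in which a node discards the extreme values in each coordinate, averages the rest, and takes a local gradient step. Their main result~\cite[Theorem~2]{bridge} bounds both the algorithmic and the statistical error of this method for strongly convex losses, and \cite[Theorem~3]{bridge} is its local counterpart for nonconvex losses. The goal of this paper is a short, self-contained proof of both.

\subsection{Relationship to prior works}
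The analysis in~\cite{bridge}, which builds on that of ByRDiE~\cite{byrdie}, treats the trimmed mean as a time-varying linear map. Following Vaidya~\cite{vaidya}, it designs stochastic matrices, case by case, whose entries are bounded below along the edges of a reduced graph. It then imports from Su and Vaidya~\cite{su} the geometric convergence of products of these matrices. Results of that kind are proved by a pigeonhole argument over all reduced graphs together with Hajnal's inequality for coefficients of ergodicity; see~\cite{vaidya}. The statistical part of~\cite{bridge} uses one net for the mixing weights and another for the model.

Later works treat related problems. RESIST~\cite{resist} obtains statistical rates under attacks on links, and derives new variants of the matrix-product results for this purpose. Kuwaranancharoen and Sundaram~\cite{redgraf} prove geometric convergence to a neighborhood for constant step sizes, without statistical rates. The analyses in~\cite{wu,ye} are expressed through a contraction constant of the aggregation rule instead of the reduced-graph condition. We know of no simpler proof of the theorem of~\cite{bridge} in these works or elsewhere.

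The devices used below are individually known. Vaidya, Tseng, and Liang~\cite{vtl} showed without matrices that the trimmed mean contracts the range of the nonfaulty values when there are no gradients. Our consensus proof is the two-set argument of LeBlanc, Zhang, Koutsoukos, and Sundaram~\cite{leblanc}, with thresholds that move to absorb the gradient steps. The mixing weights form an absolute probability sequence in the sense of Kolmogorov, which always exists by a result of Blackwell~\cite{blackwell}; see Nedi\'c and Liu~\cite{nedic} for its use in consensus problems. Reducing Byzantine-resilient learning to uniformly inexact gradient descent is the strategy of~\cite{chen,yin} and of~\cite{bridge} itself. Finally, linearizing a square with a Gaussian variable is standard~\cite[Ch.~2]{wainwright}, and we borrow the idea of shrinking a convex body toward a maximizer from Blum and Kalai~\cite{blum}.

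\subsection{Our contributions}
The simplification comes from two observations. First, the ergodicity theorem serves two purposes in~\cite{bridge}: it proves consensus, and it supplies the weights that enter the statistical rate. Each is easy when handled separately. Consensus follows from the order properties of the trimmed mean, and the weights need only satisfy one linear identity. Second, the Cauchy--Schwarz inequality separates these data-dependent weights from the sampling error before any probability is computed. Table~\ref{tab:compare} lists the resulting changes. No lemma of~\cite{bridge} and no result on consensus is assumed.

\begin{table}[t]
\centering
\begin{tabular}{|l l l|}
\hline
\textbf{Step} & \textbf{Proof in \cite{bridge}} & \textbf{This paper}\\
\hline\hline
Screening & matrices designed case by case & two order properties\\
Consensus & imported ergodicity theorem & two shrinking sets\\
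Existence of the weights & imported ergodicity theorem & a convergent subsequence\\
Uniformity in the weights & net of the simplex & Cauchy--Schwarz\\
Uniformity in the model & second net, covering numbers & one ratio of volumes\\
Descent & four distances, nested sums & one telescoping inequality\\
\hline
\end{tabular}
\caption{Comparison of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Notation and organization}
We write $[\bw]_k$ for the $k$-th entry of a vector, $\|\cdot\|$ for the Euclidean norm, and $\B(\bw,\Gamma)$ for the closed ball with center $\bw$ and radius $\Gamma$. Sections~\ref{sec:problem} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:guarantees} proves consensus and states the main results, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:conc}--\ref{app:main} complete the proof. Appendix~\ref{app:example} contains an example that the proof does not use.

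\section{Problem Formulation}\label{sec:problem}
\subsection{Preliminaries}
Let $f(\bw,\bz)$ be the loss of a model $\bw\in\R^d$ on a sample $\bz$, almost surely (a.s.) differentiable in $\bw$, and let $F(\bw):=\E f(\bw,\bz)$ be the statistical risk. Fix a stationary point $\bw^*$ of $F$, a radius $\Gamma>0$, and the ball $K:=\B(\bw^*,\Gamma)$.

\begin{assumption}[Bounded and Lipschitz gradients]\label{as:smooth}
Almost surely, $\nabla f(\cdot,\bz)$ has norm at most $L$ and is $L'$-Lipschitz on a fixed neighborhood of $K$.
\end{assumption}

In particular $\nabla F=\E\nabla f(\cdot,\bz)$ on $K$. The convex and nonconvex cases correspond to the next two assumptions.

\begin{assumption}[Strong convexity]\label{as:convex}
Almost surely, $f(\cdot,\bz)$ is $\lambda$-strongly convex on $K$, and $\bw^*$ minimizes $F$.
\end{assumption}

\begin{assumptionprime}[Local strong convexity]
For some $\beta\ge\Gamma$, we have $\nabla^2F\succeq\lambda\mathbf{I}$ on $\B(\bw^*,\beta)$.
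\end{assumptionprime}

Here $\lambda>0$. We use these two assumptions only through their common consequence
\begin{equation}\label{eq:mono}
\langle\nabla F(\bw),\bw-\bw^*\rangle\ge\lambda\|\bw-\bw^*\|^2\qquad(\bw\in K).
\end{equation}
Taking $\bw$ on the boundary of $K$ shows that $\lambda\Gamma\le L$ and $\lambda\le L'$. In~\cite{bridge}, Assumptions~\ref{as:smooth} and~\ref{as:convex} are written on all of $\R^d$, where they cannot hold together, and are explained to concern a bounded set. Our formulation covers both readings.

\subsection{System model for decentralized learning}
The network is a directed graph without loops, and $\cN_j$ is the set of \emph{neighbors} from which node $j$ receives messages. The nonfaulty nodes form a fixed set $\cR=\{1,\dots,r\}$. Each $j\in\cR$ holds $N$ samples and the local risk $f_j(\bw):=\frac1N\sum_{n=1}^N f(\bw,\bz_{jn})$. All $rN$ samples are independent copies of $\bz$.

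\subsection{Byzantine-resilient decentralized learning}
The remaining nodes, at most $b$ in number, are Byzantine. Their messages may depend on all the data and may differ between recipients. As BRIDGE-T requires, $|\cN_j|\ge2b+1$ for $j\in\cR$.

\begin{definition}[Reduced graph]
A reduced graph is what remains after deleting the Byzantine nodes and then $b$ incoming edges at every nonfaulty node.
\end{definition}

\begin{assumption}[Network connectivity]\label{as:graph}
Every reduced graph has a node from which all of its nodes can be reached.
\end{assumption}

The assumption in~\cite{bridge} asks for $b+1$ such nodes. Call a nonempty set $A\subseteq\cR$ \emph{insulated} if each of its members has at most $b$ neighbors in $\cR\setminus A$. Under Assumption~\ref{as:graph}, \emph{two insulated sets cannot be disjoint}. Otherwise some reduced graph would have no edge entering either set, and a node that reaches all others would belong to both.

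\section{Byzantine-resilient Decentralized Gradient Descent}\label{sec:alg}
At time $t$, and separately in each coordinate, node $j\in\cR$ discards the $b$ largest and the $b$ smallest values it receives. It \emph{retains} the other received values and its own. With $\by_j(t)$ denoting the vector of averages of the retained values, the BRIDGE-T update is
\begin{equation}\label{eq:update}
\bw_j(t+1)=\by_j(t)-\rho(t)\nabla f_j(\bw_j(t)),\qquad \rho(t):=\frac1{\lambda(t+t_0)},\quad t_0>0.
\end{equation}
In each coordinate, the screening has the following two properties.
\begin{itemize}
\item[(P1)] Every retained value lies between the smallest and the largest nonfaulty value.
\item[(P2)] If more than $b$ neighbors send values $\le c$, then some retained value is $\le c$. The same holds with $\ge$.
\end{itemize}
Indeed, the smallest received value that is retained is the $(b+1)$-th in increasing order, and one of the first $b+1$ values comes from a nonfaulty node. The other direction is symmetric.

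The statistical rate in~\cite{bridge} is stated in terms of certain weights, which we now define. By (P1), there are row-stochastic $r\times r$ matrices $\bY_k(t)$ with $[\by_j(t)]_k=\sum_{i\in\cR}[\bY_k(t)]_{ji}[\bw_i(t)]_k$. Choose \emph{any} such matrices. Along a diagonal subsequence $T\to\infty$, the probability vectors $\frac1r\mathbf{1}^{\top}\bY_k(T)\cdots\bY_k(t)$ converge for every $k$ and $t$. Their limits $\balpha_k(t)^{\top}$ satisfy
\begin{equation}\label{eq:alpha}
\balpha_k(t)^{\top}=\balpha_k(t+1)^{\top}\bY_k(t).
\end{equation}
Put $\|\balpha_m\|:=\sup_{k,\,t\ge1}\|\balpha_k(t)\|\in[r^{-1/2},1]$. Our results hold for every choice of matrices and subsequence. In particular they hold for the weights of~\cite{bridge}, which are defined by the full limit of these products for one choice of matrices.

Define the consensus vector by $[\bv(t)]_k:=\sum_{j\in\cR}[\balpha_k(t)]_j[\bw_j(t)]_k$. Then \eqref{eq:update} and \eqref{eq:alpha} give
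\begin{equation}\label{eq:v}
\bv(t+1)=\bv(t)-\rho(t)\bg(t),\qquad [\bg(t)]_k:=\sum_{j\in\cR}[\balpha_k(t+1)]_j[\nabla f_j(\bw_j(t))]_k.
\end{equation}
The matrices play no further role in the proof.

\section{BRIDGE-T: Convergence Guarantees}\label{sec:guarantees}
Call a run of the algorithm \emph{bounded} if $\bw_j(t)\in K$ for all $j\in\cR$ and $t\ge0$. Boundedness is a standing assumption of~\cite[Section~IV]{bridge}, in both the convex and the nonconvex case, and we adopt it too. The constants $C,C_1,C_2$ below depend only on $d,L,L',\lambda,\Gamma,t_0,b$, and the network. They do not depend on $N$, the data, or the Byzantine messages.

\subsection{Consensus guarantees}
Fix a coordinate $k$, write $x_j(t):=[\bw_j(t)]_k$, and let $D(t):=\max_{j\in\cR}x_j(t)-\min_{j\in\cR}x_j(t)$. Each retained value has weight at least $\eta:=1/\max_{j\in\cR}(|\cN_j|-2b+1)$ in its average. We claim that
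\begin{equation}\label{eq:range}
D(t+r)\le(1-\gamma)D(t)+2rL\rho(t),\qquad\gamma:=\eta^r/2.
\end{equation}
Fix $t$. By (P1) and the bound on the gradients, the nonfaulty values at time $t+s$ lie between
\[
\underline{x}_s:=\min_{j\in\cR}x_j(t)-sL\rho(t)\qquad\text{and}\qquad\overline{x}_s:=\max_{j\in\cR}x_j(t)+sL\rho(t).
\]
Put $h_s:=\eta^sD(t)/2$, and consider the nodes near the two ends:
\[
A_s:=\{j\in\cR:x_j(t+s)>\overline{x}_s-h_s\},\qquad B_s:=\{j\in\cR:x_j(t+s)<\underline{x}_s+h_s\}.
\]
Suppose that $j\in\cR$ is outside $A_s$ or has more than $b$ neighbors in $\cR\setminus A_s$. Then $j$ retains a value at most $\overline{x}_s-h_s$, either its own or one given by (P2). All its retained values are at most $\overline{x}_s$, so their average is at most $\overline{x}_s-h_{s+1}$. The gradient step adds at most $L\rho(t)$, and therefore $j\notin A_{s+1}$.

Thus $A_{s+1}\subseteq A_s$, and the inclusion is strict unless $A_s$ is empty or insulated. The same holds for $B_s$. The two sets start out disjoint, so they are never both insulated. Hence $|A_s|+|B_s|\le r$ decreases strictly as long as both are nonempty, and one of $A_r,B_r$ must be empty. This gives $D(t+r)\le\overline{x}_r-\underline{x}_r-h_r$, which is \eqref{eq:range}.

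Now let $\theta(t):=D(t)/\rho(t)$. For $t\ge2r/\gamma$ we have $\rho(t)/\rho(t+r)\le1+\gamma/2$, so \eqref{eq:range} yields
\[
\theta(t+r)\le(1-\gamma/2)\theta(t)+4rL.
\]
Consequently $\theta$ never exceeds the maximum of $8rL/\gamma$ and its values at times $t<2r/\gamma+r$. These finitely many values are controlled by $D(t)\le D(0)+2tL\rho(0)$. Since $[\bv(t)]_k$ is a weighted average of the $x_j(t)$, we have proved the following.

\begin{theorem}\label{thm:consensus}
Under Assumptions~\ref{as:smooth} and~\ref{as:graph}, every bounded run satisfies $\|\bw_j(t)-\bv(t)\|\le C_1\rho(t)$ for all $j\in\cR$ and $t\ge0$.
\end{theorem}

\subsection{Statistical optimality guarantees}
By \eqref{eq:v}, the consensus vector follows a mixture of local gradients, with weights that depend on the coordinate and on the data. For a tuple $Q=(\bq_1,\dots,\bq_d)$ of probability vectors in $\R^r$ and for $a\in[r^{-1/2},1]$, define
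\[
[\bg_Q(\bw)]_k:=\sum_{j\in\cR}[\bq_k]_j[\nabla f_j(\bw)]_k,\qquad
H_a(\bw):=\max_{Q:\ \max_k\|\bq_k\|\le a}\|\bg_Q(\bw)-\nabla F(\bw)\|.
\]
The first lemma concerns only the data, and the second is deterministic. They are proved in Appendices~\ref{app:conc} and~\ref{app:descent}.

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{as:smooth}, for $0<\varepsilon\le L'\Gamma$,
\begin{equation}\label{eq:conc}
\bbP\Big(\max_KH_a\ge\varepsilon\Big)\le3^r\bigg(\frac{8(\sqrt d+1)L'\Gamma}{\varepsilon}\bigg)^{d}\exp\bigg(-\frac{N\varepsilon^2}{4dL^2a^2}\bigg).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:descent}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:graph} and inequality \eqref{eq:mono} hold, and that $\max_KH_a\le\varepsilon$. Then every bounded run with $\|\balpha_m\|\le a$ satisfies
\[
\|\bw_j(t+1)-\bw^*\|\le\frac{\varepsilon}{\lambda}+C\,\frac{\log(t+2)}{t+1}\qquad(j\in\cR,\ t\ge0).
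\]
\end{lemma}

\subsubsection{Statistical optimality for the convex case}
The theorem of~\cite{bridge} gives a formula for the failure probability $\delta$ in terms of a statistical error $\epsilon''$, and an order of magnitude for $\epsilon''$ in terms of $\delta$. These are parts (i) and (ii) below.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}, \ref{as:convex}, and~\ref{as:graph} hold.
\begin{enumerate}
\item[(i)] Fix $\epsilon''>0$, $a\in[r^{-1/2},1]$, and $\beta\ge\Gamma$, and let
\begin{equation}\label{eq:delta}
\delta:=2\exp\bigg(-\frac{4rN\epsilon''^2}{16L^2rda^2+\epsilon''^2}+r\log\frac{12L\sqrt{rd}}{\epsilon''}+d\log\frac{12L'\beta\sqrt d}{\epsilon''}\bigg).
\end{equation}
With probability at least $1-\delta$, every bounded run with $\|\balpha_m\|\le a$ satisfies
\begin{equation}\label{eq:main}
\|\bw_j(t+1)-\bw^*\|\le\frac{\epsilon''}{\lambda}+C\,\frac{\log(t+2)}{t+1}\qquad(j\in\cR,\ t\ge0).
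\end{equation}
\item[(ii)] Fix $\delta\in(0,1)$, and let $\Lambda:=\log\frac2\delta+r\log6+d\log\frac{48\sqrt dL'}{\lambda}$. With probability at least $1-\delta$, every bounded run satisfies $\max_{j\in\cR}\|\bw_j(t+1)-\bw^*\|\le\epsilon''/\lambda+\cO(\log t/t)$ as $t\to\infty$, where
\begin{equation}\label{eq:order}
\epsilon'':=3L\sqrt{\frac{d\|\balpha_m\|^2\Lambda}{N}}=\cO\Bigg(\sqrt{\frac{d\|\balpha_m\|^2\log\frac2\delta}{N}}\Bigg).
\end{equation}
\end{enumerate}
In both cases, for any $\epsilon>\epsilon''/\lambda$ we have $\|\bw_j(t+1)-\bw^*\|\le\epsilon$ for all $j\in\cR$ and all large $t$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
Formula \eqref{eq:delta} is that of~\cite[Theorem~2]{bridge}, where $\|\balpha_m\|$ is treated as a constant and stands in place of $a$. The weights can depend on the data, so a failure probability must be expressed through a deterministic bound $a$ on their norm. Part (ii) applies to the realized weights. The assumption of a bounded loss and the condition $t_0\ge L/\lambda$, both made in~\cite{bridge}, are not needed.
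\end{remark}

\begin{remark}\label{rem:r}
The constant implied in \eqref{eq:order} depends on $L$, $L'/\lambda$, $d$, and $r$. The dependence on $r$ is already present in the formula \eqref{eq:delta} of~\cite{bridge}, and Appendix~\ref{app:example} shows that no proof can remove it. The term $\cO(\log t/t)$ in part (ii) is for fixed $N$ and $\delta$.
\end{remark}

\subsubsection{Statistical optimality for the nonconvex case}
Convexity enters the proof only through \eqref{eq:mono}. The same proof therefore establishes~\cite[Theorem~3]{bridge}.

\begin{theorem}\label{thm:nonconvex}
Under Assumptions~\ref{as:smooth}, 2$'$, and~\ref{as:graph}, all conclusions of Theorem~\ref{thm:main} hold for the stationary point $\bw^*$.
\end{theorem}

\begin{remark}
For a local start, boundedness can be deduced instead of assumed. Suppose that $\|\balpha_m\|\le a$, that $\max_KH_a\le\varepsilon<\lambda\Gamma$, and that all nonfaulty nodes start at one interior point $\bw_0$ of $K$. Then $D(0)=0$, so $C_1$ and the constant $C_2$ of Appendix~\ref{app:descent} can be taken independent of $t_0\ge1$. Inequality \eqref{eq:telescope} there gives
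\[
\|\bw_j(t+1)-\bw^*\|\le\max\{\|\bw_0-\bw^*\|,\varepsilon/\lambda\}+(C_1/\lambda+C_2/\lambda^2)/t_0,
\]
and its derivation needs only the iterates up to time $t$ to lie in $K$. For large $t_0$ the right-hand side is below $\Gamma$, so the run is bounded by induction.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The guarantees for BRIDGE-T follow from three elementary facts. The nonfaulty values stay within $\cO(\rho(t))$ of one another, every admissible mixture of local gradients is close to the gradient of the risk, and the resulting error recursion telescopes. The constant obtained here for consensus is exponential in $r$, and we have not tried to optimize it.

\appendices

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
Hoeffding's lemma~\cite{hoeffding} states that a centered random variable $X$ with values in an interval of length $\ell$ satisfies $\E e^{sX}\le e^{s^2\ell^2/8}$ for all real $s$. Fix $\bw\in K$ and put
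\[
X_{jk}:=\frac{\sqrt N}{L}\,[\nabla f_j(\bw)-\nabla F(\bw)]_k.
\]
This is a sum of $N$ independent centered terms, each confined to an interval of length $2/\sqrt N$, so $\E e^{sX_{jk}}\le e^{s^2/2}$. With $\xi$ an independent standard normal variable,
\[
\E e^{4X_{jk}^2/9}=\E e^{\sqrt{8/9}\,\xi X_{jk}}\le\E e^{4\xi^2/9}=3.
\]
Each $\bq_k$ sums to one, so the Cauchy--Schwarz inequality gives $H_a(\bw)^2\le\frac{a^2L^2}{N}\sum_{k,j}X_{jk}^2$. By convexity of the exponential and independence of the nodes,
\[
\E\exp\bigg(\frac{4NH_a(\bw)^2}{9dL^2a^2}\bigg)\le\frac1d\sum_{k=1}^d\prod_{j=1}^r\E e^{4X_{jk}^2/9}\le3^r.
\]
Markov's inequality now yields
\begin{equation}\label{eq:point}
\bbP\big(H_a(\bw)\ge\tfrac34\varepsilon\big)\le3^r\exp\bigg(-\frac{N\varepsilon^2}{4dL^2a^2}\bigg).
\end{equation}

It remains to pass from one point to all of $K$. The map $\nabla F$ and each coordinate of $\bg_Q$ are $L'$-Lipschitz, so $H_a$ is $(\sqrt d+1)L'$-Lipschitz. Let $\tau:=\varepsilon/(8(\sqrt d+1)L'\Gamma)<1$. If $H_a(\bw')\ge\varepsilon$ for some $\bw'\in K$, then $H_a\ge\frac34\varepsilon$ on the set $(1-\tau)\bw'+\tau K$, all of whose points are within $2\tau\Gamma$ of $\bw'$. This set lies in $K$ and fills a fraction $\tau^d$ of its volume. Hence, for $\bu$ uniform on $K$ and independent of the data,
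\[
\tau^d\,\bbP\Big(\max_KH_a\ge\varepsilon\Big)\le\bbP\big(H_a(\bu)\ge\tfrac34\varepsilon\big).
\]
Conditioning on $\bu$ and applying \eqref{eq:point} proves \eqref{eq:conc}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
We may assume $\varepsilon<\lambda\Gamma$, since otherwise boundedness gives the claim. Write $R(t):=\|\bv(t)-\bw^*\|$ and $\rho:=\rho(t)$. The vector $\bv(t)$ may lie outside $K$, so let $\bu$ be its projection onto $K$. Then
\[
R(t)=\|\bv(t)-\bu\|+\|\bu-\bw^*\|.
\]
Since $\bw_j(t)\in K$, both $\|\bv(t)-\bu\|$ and $\|\bw_j(t)-\bu\|$ are at most $\|\bw_j(t)-\bv(t)\|$, which is at most $C_1\rho$ by Theorem~\ref{thm:consensus}. Replacing every $\bw_j(t)$ by $\bu$ in \eqref{eq:v} changes each coordinate of $\bg(t)$ by at most $L'C_1\rho$. As $H_a(\bu)\le\varepsilon$, it follows that
\[
\|\bg(t)-\nabla F(\bu)\|\le\varepsilon+\sqrt dL'C_1\rho.
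\]
Next, expand the square and use \eqref{eq:mono}, $\|\nabla F(\bu)\|\le L'\|\bu-\bw^*\|$, and $\sqrt{1+x}\le1+x/2$ to get
\[
\|\bu-\rho\nabla F(\bu)-\bw^*\|\le\sqrt{1-2\lambda\rho+L'^2\rho^2}\;\|\bu-\bw^*\|\le(1-\lambda\rho)\|\bu-\bw^*\|+\tfrac12L'^2\Gamma\rho^2.
\]
By \eqref{eq:v} and the last three displays,
\begin{align*}
R(t+1)&\le\|\bv(t)-\bu\|+\|\bu-\rho\nabla F(\bu)-\bw^*\|+\rho\|\bg(t)-\nabla F(\bu)\|\\
&\le(1-\lambda\rho)R(t)+\rho\varepsilon+C_2\rho^2,
\end{align*}
where $C_2:=(\lambda+\sqrt dL')C_1+\frac12L'^2\Gamma$. Since $\lambda\rho=1/(t+t_0)$, this says that $(t+t_0-1)(R(t)-\varepsilon/\lambda)$ increases by at most $C_2/(\lambda^2(t+t_0))$ from time $t$ to time $t+1$. Summing,
\begin{equation}\label{eq:telescope}
(t+t_0)\Big(R(t+1)-\frac\varepsilon\lambda\Big)\le(t_0-1)\Big(R(0)-\frac\varepsilon\lambda\Big)+\frac{C_2}{\lambda^2}\sum_{s=0}^t\frac1{s+t_0}.
\end{equation}
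Here $|R(0)-\varepsilon/\lambda|\le\Gamma+C_1\rho(0)$, and the sum is at most $1/t_0+\log(1+t/t_0)$. Dividing by $t+t_0$ and using $\|\bw_j(t+1)-\bw^*\|\le R(t+1)+C_1\rho(t+1)$ completes the proof.\hfill$\blacksquare$

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:nonconvex}}\label{app:main}
\emph{Part (i).} If $\epsilon''\ge\lambda\Gamma$, then \eqref{eq:main} holds for every bounded run. Otherwise $\epsilon''<\min\{L,L'\Gamma\}$, and Lemmas~\ref{lem:conc} and~\ref{lem:descent} apply with $\varepsilon=\epsilon''$. The right-hand side of \eqref{eq:conc} is at most \eqref{eq:delta}, factor by factor:
\[
3\le\frac{12L\sqrt{rd}}{\epsilon''},\qquad
\frac{N\epsilon''^2}{4dL^2a^2}\ge\frac{4rN\epsilon''^2}{16L^2rda^2+\epsilon''^2},\qquad
\bigg(\frac{8(\sqrt d+1)}{12\sqrt d}\bigg)^d\le e^{(2\sqrt d-d)/3}\le e^{1/3}<2.
\]

\emph{Part (ii).} Solving \eqref{eq:delta} for $\epsilon''$ would leave a factor $\sqrt{\log N}$. To avoid it, we apply the two lemmas on shrinking balls. For $a\in\{1,2^{-1/2},\dots,r^{-1/2}\}$ and integers $i\ge0$, let
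\[
\varepsilon_{a,i}:=2^{i+1}La\sqrt{d\Lambda/N},\qquad K_{a,i}:=\B\big(\bw^*,\min\{\Gamma,3\varepsilon_{a,i}/\lambda\}\big).
\]
By Lemma~\ref{lem:conc} on these balls, $\max_{K_{a,i}}H_a\le\varepsilon_{a,i}$ for all pairs with $\varepsilon_{a,i}<\lambda\Gamma$, except with probability at most
\[
r\,3^r\bigg(\frac{48\sqrt dL'}{\lambda}\bigg)^d\sum_{i\ge0}e^{-4^i\Lambda}\le6^r\bigg(\frac{48\sqrt dL'}{\lambda}\bigg)^d\,2e^{-\Lambda}=\delta.
\]
Outside this exceptional event, take a bounded run and put $a:=\lfloor\|\balpha_m\|^{-2}\rfloor^{-1/2}$, so that $\|\balpha_m\|\le a\le\sqrt2\|\balpha_m\|$. We show by downward induction on $i$ that
\[
\max_{j\in\cR}\|\bw_j(t)-\bw^*\|\le\varepsilon_{a,i}/\lambda+\cO(\log t/t).
\]
This is trivial when $\varepsilon_{a,i}\ge\lambda\Gamma$. Otherwise, the statement for $i+1$ places all iterates in $K_{a,i}$ from some time $t_1$ on, because $\varepsilon_{a,i+1}=2\varepsilon_{a,i}$. The rest of the run is itself a run, with $t_0+t_1$ in place of $t_0$, and Lemma~\ref{lem:descent} on $K_{a,i}$ gives the statement for $i$. Finally, $\varepsilon_{a,0}\le\epsilon''$ since $2\sqrt2<3$.\hfill$\blacksquare$

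\section{The Example for Remark~\ref{rem:r}}\label{app:example}
The example reflects the bias of order $N^{-1/2}$ that a constant fraction of Byzantine nodes is known to cause when there is a server~\cite{yin}. Let $d=1$ and $f(w,z)=(w-z)^2/2$, with $z$ uniform on $\{-1,1\}$. Then $w^*=0$, and we may take $\lambda=L'=1$, $\Gamma=3$, and $L=t_0=5$. Use the complete graph with $r=4b$ nonfaulty nodes, all starting at $0$, and $b\ge1$ Byzantine nodes that always send $4$. In a reduced graph, a strongly connected component with no entering edge has at least $3b$ of the $4b$ nodes. It is therefore unique, and the connectivity assumption of~\cite{bridge} holds.

Number the nodes so that their sample means satisfy $\bar z_1\le\dots\le\bar z_r$, and break ties in the screening by index. Let $v(t)$ and $\mu$ be the averages of $w_j(t)$ and of $\bar z_j$ over $j>b$. We claim that, at all times,
\[
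|v|\le1\qquad\text{and}\qquad0\le w_{j+1}-w_j\le\bar z_{j+1}-\bar z_j\quad(1\le j<r).
\]
If this holds at time $t$, then $|w_j|\le3$, and the Byzantine values are discarded. A node $j>b$ averages over $\{b+1,\dots,r\}$, and a node $j\le b$ over $\{j\}\cup\{b+2,\dots,r\}$. Hence $v(t+1)=(1-\rho(t))v(t)+\rho(t)\mu$. A gap $x=w_{j+1}-w_j$ becomes $cx+\rho(t)(\bar z_{j+1}-\bar z_j-x)$ with $c\in\{0,1/(3b)\}$. The claim thus holds at time $t+1$.

It follows that the run is bounded, that $v(t)\to\mu$, and, by Theorem~\ref{thm:consensus}, that every $w_j(t)\to\mu$. The weights of these averaging matrices are uniform on $\{b+1,\dots,r\}$, so $\|\balpha_m\|^2=1/(3b)$. As $N\to\infty$, the variable $\sqrt N\mu$ converges in law to the mean of the largest $3b$ among $4b$ independent standard normal variables. As $b\to\infty$, that mean tends in probability to a positive constant, whereas $\|\balpha_m\|\to0$. The constant implied in \eqref{eq:order} must therefore depend on $r$.

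\begin{thebibliography}{99}

\bibitem{lamport}
L.~Lamport, R.~Shostak, and M.~Pease, ``The Byzantine generals problem,'' \emph{ACM Trans. Program. Lang. Syst.}, vol.~4, no.~3, pp.~382--401, 1982.

\bibitem{bridge}
C.~Fang, Z.~Yang, and W.~U. Bajwa, ``BRIDGE: Byzantine-resilient decentralized gradient descent,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~8, 2022; arXiv:1908.08098.

\bibitem{byrdie}
Z.~Yang and W.~U. Bajwa, ``ByRDiE: Byzantine-resilient distributed coordinate descent for decentralized learning,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~5, no.~4, pp.~611--627, 2019.

\bibitem{vaidya}
N.~Vaidya, ``Matrix representation of iterative approximate Byzantine consensus in directed graphs,'' arXiv:1203.1888, 2012.

\bibitem{su}
L.~Su and N.~H. Vaidya, ``Fault-tolerant distributed optimization (Part IV): Constrained optimization with arbitrary directed networks,'' arXiv:1511.01821, 2015.

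\bibitem{resist}
C.~Fang, R.~Dixit, W.~U. Bajwa, and M.~G\"urb\"uzbalaban, ``RESIST: Resilient decentralized learning using consensus gradient descent,'' \emph{Trans. Mach. Learn. Res.}, 2026; arXiv:2502.07977.

\bibitem{redgraf}
K.~Kuwaranancharoen and S.~Sundaram, ``On the geometric convergence of Byzantine-resilient distributed optimization algorithms,'' arXiv:2305.10810, 2023.

\bibitem{wu}
Z.~Wu, T.~Chen, and Q.~Ling, ``Byzantine-resilient decentralized stochastic optimization with robust aggregation rules,'' arXiv:2206.04568, 2022.

\bibitem{ye}
H.~Ye, T.~Sun, and Q.~Ling, ``Generalization error analysis for attack-free and Byzantine-resilient decentralized learning with data heterogeneity,'' arXiv:2506.09438, 2025.

\bibitem{vtl}
N.~Vaidya, L.~Tseng, and G.~Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' arXiv:1201.4183, 2012.

\bibitem{leblanc}
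H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

\bibitem{blackwell}
D.~Blackwell, ``Finite non-homogeneous chains,'' \emph{Ann. of Math.}, vol.~46, pp.~594--599, 1945.

\bibitem{nedic}
A.~Nedi\'c and J.~Liu, ``Lyapunov approach to consensus problems,'' arXiv:1407.7585, 2014.

\bibitem{chen}
Y.~Chen, L.~Su, and J.~Xu, ``Distributed statistical machine learning in adversarial settings: Byzantine gradient descent,'' arXiv:1705.05491, 2017.

\bibitem{yin}
D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett, ``Byzantine-robust distributed learning: Towards optimal statistical rates,'' in \emph{Proc. 35th Int. Conf. Machine Learning}, 2018, pp.~5650--5659.

\bibitem{wainwright}
M.~J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

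\bibitem{blum}
A.~Blum and A.~Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, vol.~35, pp.~193--205, 1999.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}
\end{document}
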